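# UNIFORM SEPARATION BY BINARY CONVOLUTION: THE ORDER OF THE NUMBER OF STEPS FOR TWO-SIDED CONSTRAINTS AND ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

An increasing function on the image space of a constrained problem is a uniform ε-separation function if it certifies the optimal value for all right-hand sides at once, with tolerance ε in the objective and in the constraints. Two convolution steps always give such a function, but the inner step takes all constraints as arguments. We ask how many steps are needed if each is an increasing function of two arguments. For problems with data bounded by one, $d\ge1$ two-sided constraints and one further inequality, the worst-case number is $(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))^d$, up to factors depending only on $d$. The lower bound allows discontinuous steps and holds for a single problem with linear data on a compact nonconvex set. For $m\ge3$ arbitrary inequalities it gives the exponent $\lfloor (m-1)/2\rfloor$; the exact order for that larger class remains open.

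Keywords: Constrained optimization; Separation function; Convolution function; Perturbation function; Monotone real circuit; Lower bound

## 1 INTRODUCTION

Many methods of global optimization merge the objective and the constraints into one auxiliary function. Consider the problem $P(f,g)$:

> *minimize $f(x)$ over $x\in X$ subject to $g(x)\le0$, where $g=(g^1,\dots,g^m)$.*

In Giannessi's approach [5], a lower estimate of the optimal value is proved by a function $h$ that separates the image of $(f,g)$ from a shifted negative orthant. Evtushenko, Rubinov and Zhadan [4] construct such functions by two-step convolution,

$$h(u,v)=\varphi(u,\psi(v)), \tag{1}$$

usually with increasing $\varphi$ and $\psi$. The outer step has two arguments and the inner step has $m$.

The basic convolutions in [4], such as sums, maxima and Hölder norms, can be evaluated two arguments at a time. This suggests refining (1) to a short sequence of increasing binary steps. For one fixed right-hand side nothing is lost, since a maximum of shifted coordinates is already a separation function. But (1) can do more: a single function of this form can serve all problems $P(f,g-b)$ simultaneously. This is the role of the perturbation function in general duality theory [6, 16]. We determine the price of keeping this property when all steps are binary.

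We mainly consider problems in which $2d$ constraints come in opposite pairs $g^i,-g^i$, and one more constraint is arbitrary. Equality constraints are represented by such pairs in [4]. When the right-hand sides vary independently, each pair becomes a two-sided constraint. Assume that $d\ge1$ is fixed and the data are bounded by one. We prove (Theorem 7.1) that the worst-case number of binary steps for tolerance $\varepsilon$ has exact order

$$\left(\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right)^{d}. \tag{2}$$

Without monotonicity of the steps, a bounded number would suffice by Kolmogorov's theorem [12]. Hrubeš [10] asked whether increasing functions admit a similar decomposition into increasing functions of two variables. Compositions of this kind are the monotone real circuits of Pudlák [14], and Rosenbloom [15] showed that they can be exponentially stronger than Boolean circuits.

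The closest earlier work is by Hrubeš and Pudlák [11]. For circuits with $n$ Boolean inputs, they replace increasing steps with $m$ arguments by binary ones at the cost of a factor $O(n^{m-2})$. In our setting this corresponds to $O(\ln^{m-2}(1/\varepsilon))$ steps, that is, to the exponent $2d-1$ in the case of (2). Our lower bound shows that the exponent in the cost of replacing one step must grow linearly with $m$ (Corollary 7.2). We know of no published lower bound of this kind.

The hard problems are built from boxes of equal volume and different shapes, as in the lower bounds for range reporting of Chazelle [2] and of Afshani, Arge and Larsen [1]. Those bounds concern structures that must list every incidence, whereas a separation function only decides emptiness. For the emptiness question with planar boxes, Pătraşcu [13] proved a cell-probe bound of order $\ln N/\ln\ln N$ for near-linear space, and noted that the available techniques stop at that order. We obtain all powers of this quantity by using monotonicity. Each step is replaced by a short table obtained by random sampling, in the spirit of [3, 7]. The tables are too short to encode the boxes, yet they are forced to nearly locate them.

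Section 2 contains definitions. Sections 3 and 4 give the upper bound for finite sets, and Sections 5 and 6 give the lower bound. Both are transferred to $P(f,g)$ in Section 7.

## 2 PRELIMINARIES

The following conventions are used throughout:

- vectors are ordered coordinate-wise, and $e=(1,\dots,1)$;
- $q$ is *increasing* if $z_1\le z_2$ implies $q(z_1)\le q(z_2)$;
- $a_+=\max(a,0)$, and $[\ell:r]=\{t\in\mathbb Z:\ell\le t\le r\}$;
- $\lambda(N)=\ln N/\ln\ln N$ for large $N$;
- constants in $O(\cdot)$ depend only on the number of constraints.

We assume that $X\neq\emptyset$, $|f|\le1$ and $|g^i|\le1$ for all $i$. Put

$$\mathcal T=\{(f(x),g(x)):x\in X\},\qquad \beta(b)=\inf\{f(x):x\in X,\ g(x)\le b\}.$$

Let $\mathcal B$ be the set of $b\in[-1,1]^m$ for which $g(x)\le b$ has a solution.

**Definition 2.1.** *An increasing function $h:\mathbb R^{1+m}\to\mathbb R$ is a **uniform ε-separation function** for $P(f,g)$ if*

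$$h\ge0\ \text{ on }\mathcal T,\qquad h(\beta(b)-\varepsilon,\ b-\varepsilon e)<0\ \text{ for all }b\in\mathcal B.$$

Thus the nonnegativity of one auxiliary function $h(f(x),g(x))$ gives nearly exact lower estimates for all right-hand sides.

**Proposition 2.1.** *Let $h$ be a uniform ε-separation function and $\eta_h(b)=\sup\{\eta:h(\eta,b)<0\}$. Then $\eta_h\le\beta$, and $\eta_h(b-\varepsilon e)\ge\beta(b)-\varepsilon$ for $b\in\mathcal B$.*

*Proof.* If $h(\eta,b)<0$ and $g(x)\le b$, then $f(x)>\eta$, since otherwise $h(f(x),g(x))<0$. The second inequality follows from the definition. □

**Proposition 2.2.** *For each $\varepsilon>0$ there is a uniform ε-separation function $u+\psi(v)$ with continuous increasing $\psi$.*

*Proof.* Take

$$\psi(v)=\sup_{x\in X}\Big\{-f(x)-\frac2\varepsilon\max_i\,(g^i(x)-v^i)_+\Big\}.$$

This function is Lipschitz and increasing, and $\psi(g(x))\ge-f(x)$. Let $v=b-\varepsilon e$ with $b\in\mathcal B$. The expression in braces is at most $-\beta(b)$ if $g(x)\le b$, and at most $-1\le-\beta(b)$ otherwise. Hence $\beta(b)-\varepsilon+\psi(v)<0$. □

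**Definition 2.2.** *A **scheme** with $s\ge1$ steps on $\mathbb R^n$ is a sequence of functions $p_1,\dots,p_{n+s}$ in which $p_1,\dots,p_n$ are the coordinates and*

$$p_k=q_k(p_{k'},p_{k''}),\qquad k',k''<k,\quad n<k\le n+s,$$

*with increasing **steps** $q_k:\mathbb R^2\to\mathbb R$. The **output** is $p_{n+s}$. The list of pairs $(k',k'')$ is the **wiring**.*

Intermediate results may be reused, and the steps need not be continuous. Increasing changes of single coordinates can be absorbed into the steps, as can a constant added to the output.

**Definition 2.3.** *A **test** is a pair $(U,D)$ of finite subsets of $\mathbb Z^n$ such that $x\not\le y$ for all $x\in U$, $y\in D$. A scheme **separates** the test if its output $h$ satisfies $h(x)>h(y)$ for all these pairs.*

## 3 SCHEMES AND REFUTATIONS

Let $(U,D)$ be a test. A *comparison* is a relation between $x\in U$ and $y\in D$ that can be written as $a(x)\le a(y)$ with $a:U\cup D\to\mathbb Z$. We denote it by $[a]$. Since $U$ and $D$ are disjoint, strict and reversed inequalities are also comparisons. So is every condition on $y$ alone.

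**Definition 3.1.** *A **refutation** with $s$ inferences is a sequence of $n+s$ comparisons, called lines, with the following properties:*

1) *the first $n$ lines are $x^i\le y^i$, $i=1,\dots,n$;*

2) *each later line holds for every pair $(x,y)$ that satisfies two specified earlier lines, possibly equal;*

3) *the last line holds for no pair.*

*The **cost** of a class of tests is the least $s\geq 1$ such that all its tests have refutations with $s$ inferences and one common wiring.*

A test with an empty side is refuted with any wiring, so we include such tests in every class.

The next proposition is the passage from protocols to circuits in [11], with continuous steps.

**Proposition 3.1.** *If a test has a refutation with $s\geq 1$ inferences, then it is separated by a scheme with $s$ continuous, strictly increasing steps.*

*Proof.* We may assume that $U,D\ne\emptyset$. Let the lines be $[a_k]$, where $a_1,\dots,a_n$ are the coordinates, and let $T$ exceed the oscillation of every $a_k$. Put

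$$q_k(z^1,z^2)=\min_{y\in D}\Big\{a_k(y)+T\max\big(0,\ z^1-a_{k'}(y),\ z^2-a_{k''}(y)\big)\Big\}.$$

We claim that $p_k\le a_k$ on $D$ and $p_k\ge a_k$ on $U$, and argue by induction. At $y\in D$, use the term indexed by $y$. At $x\in U$, each $y$ satisfies either $a_k(y)\ge a_k(x)$, or violates one of the two premises by at least $1$. In both cases its term is at least $a_k(x)$.

The last line is always false, so the scheme separates the test. Separation consists of finitely many strict inequalities. It therefore survives the addition of a small positive multiple of $z^1+z^2$ to every step. □

Continuous strictly increasing functions are increasing convolution (IC) functions in the sense of [4].

**Lemma 3.1.** *The class of all tests in $\mathbb Z^3$ has cost at most $2$.*

*Proof.* From $x^1\le y^1$ and $x^2\le y^2$ infer $x^3>y^3$. This contradicts the third line. □

The next lemma uses lexicographic encoding, a device found in [11, 15].

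**Lemma 3.2.** *Suppose that $[\kappa],[a_1],\dots,[a_j]$ have been derived. Suppose also that, for every integer $\nu$, the images of $U\cap\{\kappa=\nu\}$ and $D\cap\{\kappa=\nu\}$ under $(a_1,\dots,a_j)$ form a test from a class of cost $s$. Then $\kappa(x)<\kappa(y)$ can be derived by $j+s$ further inferences, with wiring that depends only on the class.*

*Proof.* Refute all these tests with the common wiring. For each position in it, form the statement

> $\kappa(x)<\kappa(y)$, or else $\kappa(x)=\kappa(y)=\nu$ and the line in this position of the $\nu$-th refutation holds.

If that line is $[c_\nu]$, the statement is the comparison $[T\kappa+c_\kappa]$ for large $T$. The $i$-th initial statement follows from $[\kappa]$ and $[a_i]$. Every inference remains valid, and the last statement is $\kappa(x)<\kappa(y)$. □

Suppose $U$ is split into $W$ parts and $D$ into $E$ parts. The resulting $WE$ subtests can be handled at the price of only $W+E$.

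**Lemma 3.3.** *Let $\mathcal K$ be a class of tests in $\mathbb Z^n$ of cost $s$. Consider all tests admitting maps $w:U\to[0:W-1]$ and $\omega:D\to[0:E-1]$ such that every $(w^{-1}(i),\omega^{-1}(j))$ belongs to $\mathcal K$. These tests form a class of cost at most $(W+E)(s+n)$.*

*Proof.* We derive $w(x)+\omega(y)\ge\sigma$ for $\sigma=0,\dots,W+E-1$. The first of these lines is always true and the last is always false. To pass from $\sigma$ to $\sigma+1$, apply Lemma 3.2 to the coordinates, with $\kappa(x)=-w(x)$ and $\kappa(y)=\omega(y)-\sigma$. □

**Lemma 3.4.** *Let $\mathcal K$ be a class of tests in $\mathbb Z^j$ of cost $s$. Consider tests in $\mathbb Z^n$, $n\ge j$, in which the first $n-j$ coordinates are constant on $U$. Call $y\in D$ relevant if it satisfies the corresponding $n-j$ initial lines. Suppose that the projections of $U$ and of the relevant points to the last $j$ coordinates form a test in $\mathcal K$. The class of these tests has cost at most $s+n+1$.*

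*Proof.* The first $n-j$ lines are conditions on $y$ alone. Their conjunction, "$y$ is relevant", is derived by at most $n$ inferences. Next, run the refutation of the projected test, declaring each inferred line true for irrelevant $y$. It ends with "$y$ is irrelevant". One more inference finishes the proof. □

## 4 TESTS WITH TWO-SIDED COORDINATES

Let $\mathcal K_j(N_1,\dots,N_d)$ be the class of tests in $\mathbb Z^n$, $n=2d+j$, in which every $x\in U$ has the form

$$x=(t^1,-t^1,\dots,t^d,-t^d,\xi),\qquad \xi\in\mathbb Z^j,$$

with $t^i$ confined to a set of $N_i$ consecutive integers. We write the points of $D$ as $y=(r^1,-\ell^1,\dots,r^d,-\ell^d,\zeta)$. The initial lines are then $\ell^i\le t^i\le r^i$ and $\xi\le\zeta$. The case $\ell^i>r^i$ is allowed.

We first adapt the usual range-tree decomposition of an interval.

**Lemma 4.1.** *Let $B\ge2$ and $J\ge1$ be integers with $N_1\le B^J$. Then*

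$$\operatorname{cost}\mathcal K_j(N_1,\dots,N_d)\le2J\big(\operatorname{cost}\mathcal K_j(B,N_2,\dots,N_d)+n+1\big).$$

*The same holds for each of the other positions.*

*Proof.* Omit the superscript $1$ and translate so that $t\in[0:B^J-1]$. Put

$$t_i=\lfloor t/B^i\rfloor,\qquad \ell_i=\lfloor(\ell-1)/B^i\rfloor,\qquad r_i=\lfloor(r+1)/B^i\rfloor .$$

We derive the two lines $\ell_i+1\le t_i\le r_i-1$ for $i=0,\dots,J-1$. For $i=0$ they are given. For every $i$ they imply $\ell\le t\le r$, so together with the other $n-2$ initial lines they define a test.

Suppose they are derived for some $i<J-1$. Infer $t_{i+1}\le r_{i+1}$. When $t_{i+1}$ is fixed, $t_i$ lies among $B$ consecutive integers. Lemma 3.2, with the class $\mathcal K_j(B,N_2,\dots,N_d)$, therefore gives $t_{i+1}<r_{i+1}$. The line $\ell_{i+1}<t_{i+1}$ is obtained symmetrically.

For $i=J-1$ we have $t_i\in[0:B-1]$, and one more refutation from the same class completes the proof. □

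The next lemma covers a range of size $k!$ with $O(k)$ inferences. It is the source of the denominator in (2).

Let $\mathcal P(k)$ be the class of tests with points $x=(t,-t,\xi)$ and $y=(r,-\ell,\zeta)$, where $\xi,\zeta\in\mathbb Z^2$, that have the following property. There is an integer $Q\ge1$ such that every $y\in D$ with $\ell\le r$ satisfies

$$\Big\lfloor\frac{\ell}{Qk!}\Big\rfloor=\Big\lfloor\frac{r}{Qk!}\Big\rfloor,\qquad\text{and, if }Q>1,\quad\Big\lfloor\frac{\ell}{Q}\Big\rfloor<\Big\lfloor\frac{r}{Q}\Big\rfloor. \tag{3}$$

**Lemma 4.2.** $\operatorname{cost}\mathcal P(k)\le14k+1$.

*Proof.* Divide $\mathbb Z$ into long blocks of length $Qk!$, starting at $0$, and divide each into short blocks of length $Q$. Label the short blocks of each long block by the permutations of $1,\dots,k$ in lexicographic order.

For $\theta\in[1:k]$ define a partition $\Pi_\theta$ of $\mathbb Z$. Two integers are in the same part if they lie in the same long block and their labels have the same initial segment ending with the symbol $\theta$. The parts are intervals, and we number them from left to right.

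For $y\in D$ put $r_0=r$ and $\ell_0=\ell$, and continue as follows.

- If the part $I\in\Pi_\theta$ containing $r_{\theta-1}$ has $\min I\ge\ell$, put $r_\theta=\min I-1$. Otherwise put $r_\theta=r_{\theta-1}$.
- If the part $I\in\Pi_\theta$ containing $\ell_{\theta-1}$ has $\max I\le r$, put $\ell_\theta=\max I+1$. Otherwise put $\ell_\theta=\ell_{\theta-1}$.

We derive $t\le r_\theta$ from $t\le r_{\theta-1}$. Let $\kappa(x)$ be the number of the part containing $t$. If $r_\theta\ne r_{\theta-1}$, let $\kappa(y)$ be the number of the part containing $r_{\theta-1}$. Otherwise let $\kappa(y)$ exceed all values of $\kappa$ on $U$. One inference gives $[\kappa]$.

If $\kappa(x)=\kappa(y)$, then $t\ge\ell$. Also $r_{\theta-1}\le r$. Hence on each level set of $\kappa$ the three lines $t\le r_{\theta-1}$, $\xi\le\zeta$ define a test. Lemmas 3.1 and 3.2 give $\kappa(x)<\kappa(y)$ in five inferences. Together with $t\le r_{\theta-1}$, this implies $t\le r_\theta$. Thus seven inferences suffice, and seven more give $t\ge\ell_\theta$.

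It remains to show that $r_k<\ell_k$ for every $y$, since one more inference then ends the refutation. This is clear if $\ell>r$. If $\ell=r$, then $Q=1$ by (3). For the last symbol $\theta$ of the label of $r$, the set $\{r\}$ is a part of $\Pi_\theta$, so $r_\theta<\ell$.

Let $\ell<r$. By (3), these integers lie in one long block and have different labels. Let $\pi$ be the longest common initial segment of the labels, and let $\theta'<\theta''$ be the symbols that follow it. List the symbols of $[\theta':\theta'']$ that do not occur in $\pi$ as $\theta_1<\dots<\theta_j$. Let $I_i\in\Pi_{\theta_i}$ be the part of this long block with initial segment $\pi\theta_i$. The intervals $I_1,\dots,I_j$ are adjacent and in increasing order, with $\ell\in I_1$ and $r\in I_j$.

By induction, $\ell_{\theta_i}>\max I_i$ for $i<j$. Indeed, just before time $\theta_i$ the left end is in $I_i$ or beyond it, and $\max I_i<r$. Likewise $r_{\theta_j}<\min I_j$, because $\min I_j>\ell$. Therefore $r_k<\min I_j\le\ell_k$. □

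**Proposition 4.1.** *For $d\ge1$ two-sided coordinates and $N\to\infty$,*

$$\operatorname{cost}\mathcal K_2(N,\dots,N)=O(\lambda(N)^d),\qquad \operatorname{cost}\mathcal K_3(N,\dots,N)=O(\ln^dN).$$

*Proof.* Put

$$k=\lceil(\ln N)^{1/2}\rceil,\quad E=\lceil\ln N/\ln k!\rceil,\quad B=\lceil(\ln N)^{1/(3d)}\rceil,\quad W=B^{d-1}.$$

Then $Ek=O(\lambda(N))$ and $Wk=O((\ln N)^{5/6})$.

Consider a test in $\mathcal K_2(B,\dots,B,N)$, translated so that $t^d\in[0:N-1]$. Replacing $\ell^d$ by $\max(\ell^d,0)$ and $r^d$ by $\min(r^d,N-1)$ does not change the initial lines. Let $w(x)\in[0:W-1]$ encode $(t^1,\dots,t^{d-1})$. If $\ell^d\le r^d$, let $\omega(y)$ be the least $\omega\ge0$ such that

$$\lfloor\ell^d/(k!)^{\omega+1}\rfloor=\lfloor r^d/(k!)^{\omega+1}\rfloor.$$

Otherwise put $\omega(y)=0$. In both cases $\omega(y)<E$.

For fixed $w$ and $\omega$, Lemma 3.4 applies with the class $\mathcal P(k)$ and $Q=(k!)^\omega$. Lemmas 4.2 and 3.3 now give

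$$\operatorname{cost}\mathcal K_2(B,\dots,B,N)=O((W+E)k)=O(\lambda(N)).$$

Apply Lemma 4.1 to the first $d-1$ positions, with $J=\lceil\ln N/\ln B\rceil=O(\lambda(N))$. This proves the first estimate.

By Lemmas 3.1, 3.4 and 3.3, with $W=2^d$ and $E=1$, the class $\mathcal K_3(2,\dots,2)$ has cost $O(1)$. Lemma 4.1 with $B=2$ gives the second estimate. □

## 5 BOXES AND ORTHANTS

Fix $d\ge1$ and a large integer $L$. Put

$$B=L^{4d+12},\qquad K=B^L,\qquad \Lambda=\binom{L+d}{d},\qquad H=L^{2d+5},\qquad\delta=L^{-d-3}.$$

Let $\mu$ be the uniform probability measure on the grid $G=[0:K-1]^{d+1}$.

For each vector $(j^0,\dots,j^d)$ of nonnegative integers with sum $L$, cut the $i$-th axis into $B^{j^i}$ equal intervals. This tiles $G$ by $K$ boxes of measure $1/K$. Let $\mathcal R$ be the family of boxes of all $\Lambda$ tilings. Then $|\mathcal R|=\Lambda K$, and each point lies in exactly $\Lambda$ boxes.

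Intersecting intervals on one axis are nested. The coordinate-wise maximum of two different vectors $j$ has sum at least $L+1$. Hence

$$\mu(R\cap R')\le\frac1{BK}\qquad\text{for distinct }R,R'\in\mathcal R. \tag{4}$$

Call a set $C\subseteq G$ *small* if $\mu(C)\le H/K$. Call a box $R\in\mathcal R$ *heavy* for $C$ if $\mu(R\cap C)\ge\delta/K$. The following packing argument is standard in range searching (compare [1, 8]).

**Lemma 5.1.** *If $C$ is small, then $\sum\mu(R\cap C)\le2\mu(C)$, where the sum is over the boxes heavy for $C$.*

*Proof.* Take any $j\le\delta B$ distinct heavy boxes. By (4) and inclusion–exclusion, with sums over these boxes,

$$\mu(C)\ge\sum\mu(R\cap C)-\frac{j^2}{2BK}\ge\frac12\sum\mu(R\cap C)\ge\frac{j\delta}{2K}.$$

Thus $j\le2H/\delta=2L^{3d+8}$, which is less than the integer $\delta B=L^{3d+9}$. So there are fewer than $\delta B$ heavy boxes, and the displayed inequality applies to all of them together. □

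Let $V=[-K:K]$. For $z\in V^3$ define the *orthant*

$$\mathcal O(z)=\{\alpha\in V^3:\ \alpha^1\ge z^1,\ \alpha^2\ge z^2,\ \alpha^3<z^3\}.$$

We also need the known linear bound on the number of maximal empty orthants in three dimensions. This is where the restriction to binary steps enters.

**Lemma 5.2.** *For every list $Z$ of $\tau$ points of $V^3$ there are at most $2\tau+1$ orthants disjoint from $Z$ such that each orthant disjoint from $Z$ is contained in one of them.*

*Proof.* Sort the points $\alpha_1,\dots,\alpha_\tau$ by increasing third coordinate. Let $A_j$ be the set of $a\in V^2$ such that $a\not\le(\alpha_i^1,\alpha_i^2)$ for all $i\le j$. These sets are closed upwards, and $A_0$ has one minimal element.

Suppose $a$ is minimal in $A_j$ but not in $A_{j-1}$. Then its left or lower neighbour lies in $A_{j-1}\setminus A_j$, so $a^1=\alpha^1_j+1$ or $a^2=\alpha_j^2+1$. Each equation holds for at most one minimal element. Hence at most $2\tau+1$ pairs are minimal in some $A_j$. For each such pair $a$, choose the largest $c\in V$ for which $\mathcal O(a,c)$ misses $Z$.

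Now let $\mathcal O(z)$ miss $Z$, and let $j$ be the number of indices with $\alpha_i^3<z^3$. Then $(z^1,z^2)\in A_j$. Take a minimal $a\in A_j$ with $a\le(z^1,z^2)$. The orthant $\mathcal O(a,z^3)$ contains $\mathcal O(z)$ and misses $Z$, so it lies in the orthant chosen for $a$. □

## 6 A TEST THAT REQUIRES MANY STEPS

Let $n=2d+2$. Represent a point $x\in G$ by $(x,-x)\in\mathbb Z^n$, and a box $R=\prod_i[\ell^i:r^i]$ by $(r,-\ell)$. Then $x\in R$ if and only if $(x,-x)\le(r,-\ell)$. For a function $p$ on $\mathbb R^n$, we write $p(x)$ and $p(R)$ for its values at these vectors.

Any boxes $R_1,\dots,R_S$ define a test: $D$ represents the boxes, and $U$ represents the points of $G$ outside their union.

**Proposition 6.1.** *For all sufficiently large $L$ there are $S=\lfloor K/16\rfloor$ boxes in $\mathcal R$, not necessarily distinct, such that every scheme separating their test has more than $\Lambda/32$ steps.*

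*Proof.* Put

$$s=\lfloor\Lambda/32\rfloor,\qquad\tau=KL^{-d-2},\qquad\Gamma=L^{d+4}.$$

For large $L$ we have $1\le s\le L^d$, and $\tau$ is an integer. Note that $\ln K=O(L\ln L)$.

**1) Sketches.** A *sketch* consists of a wiring with $s$ steps and, for each step $k$, a list $Z_k$ of $\tau$ points of $V^3$. The number of sketches is at most

$$\big((n+s)^2(2K+1)^{3\tau}\big)^s=\exp\big(O(K\ln L/L)\big). \tag{5}$$

A sketch defines functions $\tilde p_k:G\to V$. For $k\le n$ they are the coordinates of $(x,-x)$. For $k>n$,

$$\tilde p_k(x)=\min\Big(\{K\}\cup\{\alpha^3:\ \alpha\in Z_k,\ \alpha^1\ge\tilde p_{k'}(x),\ \alpha^2\ge\tilde p_{k''}(x)\}\Big). \tag{6}$$

Put $A=\{x\in G:\tilde p_{n+s}(x)<K\}$. The sketch is *admissible* if $\mu(A)\le1/16$.

By (6), the orthant $\mathcal O(\tilde p_{k'}(x),\tilde p_{k''}(x),\tilde p_k(x))$ misses $Z_k$. Using Lemma 5.2, partition $G$ into at most $2\tau+1$ *cells of step $k$*. Each cell $C$ has an orthant $\mathcal O_C$ that misses $Z_k$ and satisfies

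$$\mathcal O(\tilde p_{k'}(x),\tilde p_{k''}(x),\tilde p_k(x))\subseteq\mathcal O_C\qquad\text{for all }x\in C. \tag{7}$$

We fix these partitions once for each sketch. Cells of different steps are counted separately.

For $R\in\mathcal R$, let $A_R$ be the union of $A$ and of all small cells for which $R$ is heavy. Define the weight

$$w(R)=K\mu(R\cap A_R)\in[0,1].$$

The function $w$ depends only on the sketch. For an admissible sketch, Lemma 5.1 gives

$$\frac1{\Lambda K}\sum_{R\in\mathcal R}w(R)\le\mu(A)+\frac{2s}{\Lambda}\le\frac18. \tag{8}$$

**2) Choice of the boxes.** Draw $R_1,\dots,R_S$ independently and uniformly from $\mathcal R$. By Hoeffding's inequality [9], the average of $S$ independent variables with values in $[0,1]$ exceeds its expectation by at least $a$ with probability at most $\exp(-2Sa^2)$. So, by (8), for a fixed admissible sketch the event $\sum_iw(R_i)\ge S/2$ has probability at most $\exp(-S/4)$.

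In view of (5), for large $L$ we can fix the boxes so that

$$\sum_{i=1}^Sw(R_i)<\frac S2\qquad\text{for every admissible sketch.} \tag{9}$$

**3) The sketch of a scheme.** Suppose that a scheme with at most $s$ steps separates the test of these boxes. Adding steps that repeat the output, we may assume that it has exactly $s$ steps. We may also assume that $p_k(R_i)\in[1:S]$ for all $k>n$ and all $i$. To achieve this, compose each step with an increasing homeomorphism of $\mathbb R$, and undo it wherever the result is used. Now all values $p_k(R_i)$, including those with $k\le n$, lie in $V$ and are less than $K$.

For each step $k$ consider the triples

$$z_{k,i}=\big(p_{k'}(R_i),\ p_{k''}(R_i),\ p_k(R_i)\big),\qquad i=1,\dots,S.$$

Form $Z_k$ by drawing $\tau$ indices $i$ independently and uniformly. An orthant containing $z_{k,i}$ for more than $\Gamma$ indices is missed with probability at most $\exp(-\tau\Gamma/S)\le\exp(-L^2)$. There are at most $(2K+1)^3<\exp(L^2)$ orthants, so we can choose $Z_k$ to meet all such orthants.

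Take the sketch formed by these lists and the wiring of the scheme. For every cell $C$ of step $k$ we then have

$$|I_C|\le\Gamma,\qquad\text{where }I_C=\{i:z_{k,i}\in\mathcal O_C\}. \tag{10}$$

We check that this sketch is admissible. By induction on $k$,

$$\tilde p_k(x)<K\ \Longrightarrow\ p_k(x)\le\tilde p_k(x).$$

This is clear for $k\le n$. For $k>n$, the minimum in (6) is attained at some $z_{k,i}$. Then $\tilde p_{k'}(x)\le p_{k'}(R_i)<K$, so $p_{k'}(x)\le p_{k'}(R_i)$, and likewise for $k''$. Since $q_k$ is increasing, $p_k(x)\le p_k(R_i)=\tilde p_k(x)$.

Thus each $x\in A$ satisfies $p_{n+s}(x)\le p_{n+s}(R_i)$ for some $i$. Because the scheme separates the test, $x$ lies in the union of the boxes. Hence $\mu(A)\le S/K\le1/16$.

**4) The chosen boxes have large weight.** Let $x\in R_i\setminus A$. Then $\tilde p_k(x)\le p_k(R_i)$ for $k\le n$, while $\tilde p_{n+s}(x)=K>p_{n+s}(R_i)$. For the first $k$ with $\tilde p_k(x)>p_k(R_i)$ we obtain

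$$z_{k,i}\in\mathcal O(\tilde p_{k'}(x),\tilde p_{k''}(x),\tilde p_k(x)).$$

By (7), $x$ lies in a cell $C$ with $i\in I_C$. If $C$ is small and $R_i$ is heavy for $C$, then $x\in A_{R_i}$. Consequently,

$$\sum_{i=1}^S\big(1-w(R_i)\big)\le\sum K\mu(R_i\cap C),$$

where the last sum is over pairs $(C,i)$ with $i\in I_C$ such that $C$ is not small or $R_i$ is not heavy for $C$.

Each step has at most $K/H$ cells that are not small, and each pair involving such a cell contributes at most $1$. Every other pair in the sum contributes at most $\delta$. By (10),

$$\sum_{i=1}^S\big(1-w(R_i)\big)\le s\,\frac KH\,\Gamma+s(2\tau+1)\Gamma\delta\le\frac KL+\frac{3K}L .$$

For large $L$ this is less than $S/2$, which contradicts (9). □

## 7 THE NUMBER OF CONVOLUTION STEPS

Let $\mathcal C_d$ be the class of problems $P(f,g)$ with data bounded by one in absolute value, $m=2d+1$, and $g^{d+i}=-g^i$ for $i=1,\dots,d$.

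**Theorem 7.1.** *For every $d\ge1$ there are positive constants $c_d,C_d,\varepsilon_d$ with the following properties.*

1) *For every problem in $\mathcal C_d$ and every $\varepsilon\in(0,\varepsilon_d)$, some scheme with at most $C_d\lambda(1/\varepsilon)^d$ continuous, strictly increasing steps outputs a uniform ε-separation function.*

2) *There is a problem in $\mathcal C_d$, with compact $X\subset\mathbb R^{d+1}$ and linear $f$ and $g$, such that for every $\varepsilon\in(0,\varepsilon_d)$, every scheme that outputs a uniform ε-separation function has at least $c_d\lambda(1/\varepsilon)^d$ steps.*

*Proof.*
1) Put $\gamma=\varepsilon/3$. Round each $z/\gamma$, $z\in\mathcal T$, to an integer vector $\hat z$ with $\|\hat z-z/\gamma\|_\infty\le1$, keeping opposite coordinates opposite. For $b\in\mathcal B$ put

$$y_b=(\beta(b)-\varepsilon,\ b-\varepsilon e),\qquad\hat y_b=\lceil y_b/\gamma\rceil+e.$$

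The sets $U=\{\hat z\}$ and $D=\{\hat y_b\}$ are finite. If $\hat z\le\hat y_b$, then $z$ is strictly less than $y_b+3\gamma e=(\beta(b),b)$ in every coordinate, which contradicts the definition of $\beta$. So $(U,D)$ is a test. Up to the order of coordinates, it belongs to $\mathcal K_2(N,\dots,N)$ with $N=O(1/\varepsilon)$.

By Propositions 4.1 and 3.1, it is separated by a scheme with $O(\lambda(1/\varepsilon)^d)$ steps of the required kind. Shift the output $\hat h$ so that $\hat h\ge0$ on $U$ and $\hat h<0$ on $D$. Since $z/\gamma+e\ge\hat z$ and $y_b/\gamma+e\le\hat y_b$, the function $h(z)=\hat h(z/\gamma+e)$ is a uniform ε-separation function.

2) For $x=(x^0,\dots,x^d)$ put

$$f(x)=x^0,\qquad g^i(x)=x^i,\quad g^{d+i}(x)=-x^i\quad(1\le i\le d),\qquad g^{2d+1}(x)=-x^0.$$

Up to the order of coordinates, $(f(x),g(x))=(x,-x)$.

For each large $L$ take the boxes of Proposition 6.1. Let $X_L$ consist of the points of $G$ outside these boxes, together with the layer $\{K\}\times[0:K-1]^d$. Put

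$$\sigma_L=\frac{2^{-L}}{K+2},\qquad\phi_L(t)=2^{-L}+\sigma_L(t+1),$$

and let $\phi_L$ act on vectors coordinate-wise. It maps $[-1/2,K]$ into $(2^{-L},2^{1-L})$. Hence

$$X=\{0\}\cup\bigcup_L\phi_L(X_L)$$

is a compact subset of $[0,1]^{d+1}$.

Let $h$ be a uniform ε-separation function, and let $L$ be the largest integer with $\varepsilon\le\sigma_L/2$. For a chosen box $\prod_i[\ell^i:r^i]$, let $b$ be the right-hand side expressing the constraints

$$\phi_L(\ell^i-\tfrac12)\le x^i\le\phi_L(r^i+\tfrac12)\quad(1\le i\le d),\qquad x^0\ge\phi_L(\ell^0-\tfrac12).$$

The added layer shows that $b\in\mathcal B$. The constraint on $x^1$ admits only points of $\phi_L(X_L)$. The box contains no point of $X_L$, so $\beta(b)\ge\phi_L(r^0+1)$. With the same reordering of coordinates,

$$(\beta(b)-\varepsilon,\ b-\varepsilon e)\ge(\phi_L(r),-\phi_L(\ell)).$$

Thus $h$ is negative at the vector on the right, and nonnegative at $(\phi_L(x),-\phi_L(x))$ for $x\in X_L$.

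After increasing affine changes of the coordinates, a scheme for $h$ separates the test of Proposition 6.1. It therefore has more than $\Lambda/32\ge L^d/(32\,d!)$ steps. By the choice of $L$,

$$\ln(1/\varepsilon)<\ln(2/\sigma_{L+1})=O(L\ln L),$$

so $\lambda(1/\varepsilon)=O(L)$. □

**Remark 7.1.** *Equivalently, the best tolerance that $s$ binary steps can guarantee on $\mathcal C_d$ is $\exp(-\Theta(s^{1/d}\ln s))$ as $s\to\infty$. By Proposition 2.2, two steps achieve any positive tolerance if the inner one may take all constraints as arguments.*

**Corollary 7.1.** *Fix $m\ge3$. Let $s_m(\varepsilon)$ be the least number of binary steps that suffices for a uniform ε-separation function for every problem with $m$ inequality constraints and data bounded by one. There are $c,C>0$, depending only on $m$, such that for small $\varepsilon$*

$$c\,\lambda(1/\varepsilon)^{\lfloor(m-1)/2\rfloor}\le s_m(\varepsilon)\le C\ln^{m-2}(1/\varepsilon).$$

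*Proof.* For the lower bound use Theorem 7.1 with $d=\lfloor(m-1)/2\rfloor$. If $m$ is even, add the constraint $g^m=0$, take $b^m=\varepsilon$, and fix the last argument of $h$ at zero.

For the upper bound, round as in part 1) to obtain a test in $\mathbb Z^{m+1}$. For the first $m-2$ coordinates add the lines $x^i\ge\min_{z\in U}z^i$, which are always true. This gives a test in $\mathcal K_3(N,\dots,N)$ with $m-2$ two-sided coordinates. Propositions 4.1 and 3.1 apply. □

The lower bound also applies to the exact evaluation of a single increasing function, which is the task behind the simulation in [11].

**Corollary 7.2.** *Fix $m\ge3$. For all large $N$ there is an increasing function $F$ on $[1:N]^m$ such that every scheme whose output agrees with $F$ on this grid has at least $c\,\lambda(N)^{\lfloor(m-1)/2\rfloor}$ steps, where $c>0$ depends only on $m$.*

*Proof.* Using a dummy variable if necessary, we may assume that $m=2d+1$. Take the largest $L$ with $2K\le N$ and the test $(U,D)$ of Proposition 6.1. Write its points as $(u,v)$, where $u\in[0:K-1]$ is the first coordinate. The function

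$$F(v)=-\min\big(\{K\}\cup\{u:(u,v')\in U,\ v'\le v\}\big)$$

is increasing. The function $u+F(v)$ is nonnegative on $U$ and negative on $D$. Hence a scheme that agrees with $F$ on $[1-K:K-1]^m$ has more than $\Lambda/32-1$ steps. Translate this grid into $[1:N]^m$, and note that $\lambda(N)=O(L)$. □

**Remark 7.2.** *The upper exponent in Corollary 7.1 is that of Hrubeš and Pudlák [11]. The two bounds in that corollary do not match. We have determined the exact order for the classes $\mathcal C_d$, but not for arbitrary systems of inequalities.*

## REFERENCES

[1] P. Afshani, L. Arge and K.G. Larsen (2012). Higher-dimensional orthogonal range reporting and rectangle stabbing in the pointer machine model. In: *Proceedings of the 28th Symposium on Computational Geometry*, 323–332.

[2] B. Chazelle (1990). Lower bounds for orthogonal range searching: I. The reporting case, *Journal of the ACM*, **37**, 200–212.

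[3] K.L. Clarkson and P.W. Shor (1989). Applications of random sampling in computational geometry, II, *Discrete and Computational Geometry*, **4**, 387–421.

[4] Yu.G. Evtushenko, A.M. Rubinov and V.G. Zhadan (2001). General Lagrange-type functions in constrained global optimization. Part I: Auxiliary functions and optimality conditions, *Optimization Methods and Software*, **16**, 193–230.

[5] F. Giannessi (1984). Theorems of the alternative and optimality conditions, *Journal of Optimization Theory and Applications*, **42**, 331–365.

[6] F.J. Gould (1969). Extensions of Lagrange multipliers in nonlinear programming, *SIAM Journal on Applied Mathematics*, **17**, 1280–1297.

[7] D. Haussler and E. Welzl (1987). ε-nets and simplex range queries, *Discrete and Computational Geometry*, **2**, 127–151.

[8] J.M. Hellerstein, E. Koutsoupias, D.P. Miranker, C.H. Papadimitriou and V. Samoladas (2002). On a model of indexability and its bounds for range queries, *Journal of the ACM*, **49**, 35–55.

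[9] W. Hoeffding (1963). Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, **58**, 13–30.

[10] P. Hrubeš (2013). A note on semantic cutting planes, *Electronic Colloquium on Computational Complexity*, Report TR13-128.

[11] P. Hrubeš and P. Pudlák (2018). A note on monotone real circuits, *Information Processing Letters*, **131**, 15–19. Also ECCC Report TR17-048.

[12] A.N. Kolmogorov (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, *Dokl. Akad. Nauk SSSR*, **114**, 953–956 (in Russian).

[13] M. Pătraşcu (2011). Unifying the landscape of cell-probe lower bounds, *SIAM Journal on Computing*, **40**, 827–847.

[14] P. Pudlák (1997). Lower bounds for resolution and cutting plane proofs and monotone computations, *Journal of Symbolic Logic*, **62**, 981–998.

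[15] A. Rosenbloom (1997). Monotone real circuits are more powerful than monotone Boolean circuits, *Information Processing Letters*, **61**, 161–164.

[16] J. Tind and L.A. Wolsey (1981). An elementary survey of general duality theory in mathematical programming, *Mathematical Programming*, **21**, 241–261.
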